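# The Optimal Exponent for Power Mean Backups in Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte-Carlo Tree Search (MCTS) estimates the value of a decision problem by passing simulated returns up a search tree. Average backups underestimate this value and maximum backups overestimate it. Power-UCT interpolates between them with a power mean of exponent $p$, but its theory gives no reason to interpolate. The bias bound $O((\log n/n)^{1/p})$ stated by Dam et al. (2022) worsens with $p$, and the later, corrected analysis gives $O(n^{-1/2})$ for every fixed $p$. In this work, we determine how the bias depends on $p$ in finite stochastic trees and two-player game trees, with ties between actions allowed. With a bonus logarithmic in the budget $n$ and $p=\sqrt{\log n}$, the bias is $O(\sqrt{\log n}/n)$, below the order $\log n/n$ that limits average backups. With the polynomial bonus of the corrected analysis, choosing $p=n^{1/4}$ improves $n^{-1/2}$ to $n^{-3/4}$. We compute the leading constants and the limit law of the estimate. We also show that, for these bonuses, no generalized mean with a convex generator has a better rate.

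## 1 Introduction

Monte-Carlo Tree Search (MCTS) plans by simulating trajectories from the current state and storing their outcomes in a tree (Coulom, 2006; Kocsis and Szepesvári, 2006). It is a central component of modern game-playing programs (Silver et al., 2016). Its accuracy depends on the backup operator, which turns the values of the actions at a node into a value for the node. The average is pulled down by exploratory actions, and the maximum is pushed up by noise. Power-UCT (Dam et al., 2019, 2022) uses a power mean, which moves from one to the other as $p$ goes from $1$ to $\infty$. Intermediate exponents perform best in the reported experiments.

The known guarantees do not explain this. The main results of Dam et al. (2022), their Theorems 6 and 7, concern a tree of depth $D$ and branching factor $K$. They state that the failure probability at the root tends to zero and that the bias after $n$ simulations is

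$$O\big(KD(\log n/n)^{1/p}+K^D(1/n)^{1/p}\big).$$

This bound is best at $p=1$, and its proof is now known to be incomplete. The corrected analysis of Dam et al. (2024) changes the exploration bonus, assumes unique optimal actions, and obtains $O(n^{-1/2})$ for all fixed $p$. Whether an intermediate exponent can have a better rate than both the average and the maximum is left open.

In this paper, we show that it can. First, let $L$ be the order of the number of visits that the bonus gives to a suboptimal action, and let $q=\min\{p,\sqrt n\}$. We prove that the bias is

$$O\Big(\frac{L}{qn}+\frac qn\Big),$$

and we identify the constants of both terms when $1\ll p\ll\sqrt n$. The choice $p=\sqrt L$ gives $O(\sqrt L/n)$.

Second, we derive the limit law of the root estimate. At $p=\sqrt L$ it is a centered Gaussian, even when optimal actions are tied.

Finally, we prove lower bounds. On every MDP whose optimal paths contain both a suboptimal action and a noisy tie, only exponents of order $\sqrt L$ attain the rate $\sqrt L/n$. Replacing $x^p$ by another convex function cannot improve this rate.

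Like the corrected analysis, our bounds on the expectation use a modified bonus. For the original bonus we prove the limit law, the convergence of the failure probability, and a version of the bias bound that holds in probability.

## 2 Related Work

Our results draw on three lines of research.

**Backup operators.** Coulom (2006) describes the opposite biases of the average and the maximum, and mixes them according to the number of simulations. Dam et al. (2019, 2022) introduce the power mean backup. Dam et al. (2024) prove the rate $O(n^{-1/2})$ for it in stochastic MDPs, and Tran et al. (2026) carry that analysis over to search graphs. Chang (2024) obtains bias $O(\log n/n)$ by running UCB1 over whole policies, and notes that this order is optimal for plain averages by Lai and Robbins (1985). Estimators that select an action with one sample and evaluate it with another (van Hasselt, 2010) can have smaller bias on a fixed problem. They are not backed-up means, and our optimality statements do not cover them.

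**Exploration.** Shah et al. (2022) observe that the analysis of UCT assumes an exponential concentration at internal nodes which UCB1 does not provide, and they propose polynomial bonuses. Dam et al. (2024) point out the same gap for Power-UCT. Coquelin and Munos (2007) use confidence widths that grow geometrically from the leaves to the root. Our logarithmic bonus and Lemma 3(a) adapt their idea to power means.

**Ties.** For a single bandit, the visit counts of UCB, including the even split between tied arms, are studied by Kalvit and Zeevi (2021) and Khamaru and Zhang (2024). In statistics, Gaussian limits for an optimal value with non-unique optimizers have been obtained through martingales (Luedtke and van der Laan, 2016) and through a softmax that sharpens with the sample size (Chen et al., 2023). Our growing exponent plays a similar role. Here the samples are chosen by the search itself, and we study a bias below the Gaussian scale.

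## 3 Preliminaries

### 3.1 Markov Decision Processes and Game Trees

We consider a tree with root $s_0$ and all leaves at depth $D$. An internal node $s$ has depth $d(s)$ and at most $K$ actions. The $i$-th use of the edge $(s,a)$ produces a reward and a child, $(r_i,s_i')$. These pairs are i.i.d., and they are independent across edges. Each edge has at most $B$ children, with probabilities $P(s'|s,a)>0$. A payoff at a leaf is counted as part of the last reward. We set $V^*=0$ at the leaves and

$$Q^*(s,a)=\mathbb E[r+\gamma V^*(s')],\qquad V^*(s)=\max_aQ^*(s,a),\qquad \Delta(s,a)=V^*(s)-Q^*(s,a).$$

We allow $\gamma\in[-1,1]$, and assume that every possible discounted return from an internal node lies in $[0,1]$. Positive $\gamma$ gives a finite-horizon Markov Decision Process (MDP). Taking $\gamma=-1$, with reward $1$ on every move but the last, gives a two-player game in which each node is valued for the player who moves there.

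Let $\mathcal A^*(s)$ be the set of optimal actions and $k(s)=|\mathcal A^*(s)|$. Let $\mathcal S^*$ be the set of internal nodes reachable from $s_0$ through optimal actions. We assume $V^*(s)>0$ on $\mathcal S^*$. For the policy that chooses uniformly in $\mathcal A^*(s)$, we write $\rho(s)$ for the probability of reaching $s$ and $v(s)$ for the variance of the return from $s$.

The accumulated noise of an edge is

$$S_m(s,a)=\sum_{i\le m}\big(r_i+\gamma V^*(s'_i)-Q^*(s,a)\big).$$

Its summands are i.i.d., centered, and confined to an interval of length one. We denote their variance by $\sigma^2(s,a)$.

### 3.2 Monte-Carlo Tree Search with Power-UCT

Each simulation runs from the root to a leaf. Let $N(s)$ and $N(s,a)$ be the visit counts. At $s$, the algorithm plays an untried action if there is one. Otherwise it maximizes the index

$$Q(s,a)+\sqrt{\frac{g_s(N(s))}{N(s,a)}},$$

breaking ties in a fixed order. The values on the path are then updated as in Dam et al. (2022):

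$$Q(s,a)=\frac{\sum_{i\le N(s,a)}r_i+\gamma\sum_{s'}N(s')V(s')}{N(s,a)},\qquad V(s)=\Big(\sum_a\frac{N(s,a)}{N(s)}Q(s,a)^p\Big)^{1/p}.\tag{1}$$

Here $V=0$ at the leaves, and $p=\infty$ means the maximum over tried actions. By induction, each estimate lies in the convex hull of the possible returns, hence in $[0,1]$. After $n$ simulations, the algorithm reports $\overline X_n(p)=V(s_0)$ and recommends an action $I_n$ maximizing $Q(s_0,\cdot)$. We write

$$\mathrm{Bias}_n=\mathbb E[\overline X_n(p)]-V^*(s_0).$$

## 4 Generalized Mean Estimation with a Growing Exponent

We keep $p$ fixed during a run, but let it depend on the budget $n$.

### 4.1 Power Mean Backup

The following lemma measures the two errors of a power mean.

**Lemma 1.** *Let $x_i\in(0,1]$ have positive weights $w_i$ summing to one. Let $\bar x$ be their weighted average, $M_p$ their power mean, and $\delta=\max_i|x_i/\bar x-1|$. Then, with absolute constants, $0\le M_p-\bar x=O(\min\{\delta,p\delta^2\})$. If $p\delta\le1/2$, then*

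$$M_p-\bar x=\big(1+O(p\delta)\big)\frac{p-1}{2\bar x}\sum_iw_i(x_i-\bar x)^2.\tag{2}$$

*Moreover, for $0\le\vartheta<1$,*

$$\frac\vartheta p\le1-(1-\vartheta)^{1/p}\le\frac{\vartheta}{p(1-\vartheta)}.\tag{3}$$

Estimates of tied actions differ by about $n^{-1/2}$, so by (2) they raise the backup by about $p/n$. Suboptimal actions hold a fraction of the weight of order $L/n$, so by (3) they lower it by about $L/(pn)$.

### 4.2 Exploration Bonus

We study three bonuses, each with an exploration level $L$. Here $C>0$ and $\eta\in(0,1)$ are arbitrary constants.

- **(B1) Budget bonus:** $g_s\equiv9(49KB)^{D-d(s)-1}L$, for any sequence with $2\log n\le L=o(n)$.
- **(B2) Polynomial bonus:** $g_s(N)=C^2N^\eta$, with $L=n^\eta$. The case $\eta=1/2$ is the bonus adopted by Dam et al. (2024).
- **(B3) Original bonus:** $g_s(N)=C^2\max\{\log N,0\}$, with $L=\log n$.

None of them uses the gaps or the presence of ties.

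Constants in $O(\cdot)$ may depend on $K,B,D,C,\eta$. They may also depend on lower bounds for the nonzero gaps, the transition probabilities, and $V^*$ on $\mathcal S^*$. They never depend on $n$, $L$ or $p$. The meaning of "large $n$" may also depend on the sequence $L$, but not on $p$.

### 4.3 Theoretical Analysis

Theorem 1 describes how the simulations are distributed. Theorems 2 and 3 strengthen the two main results of Dam et al. (2022), and Theorem 3 is the central statement of this paper. Theorem 4 gives the limit law. Complete proofs are in Appendix A.

Put $c_s=9(49KB)^{D-d(s)-1}$ under (B1) and $c_s=C^2\rho(s)^\eta$ under (B2).

**Theorem 1 (Visit Counts).** *Let $s\in\mathcal S^*$. For each bonus and any sequence of exponents, $N(s,a)/n\to\rho(s)/k(s)$ in probability for $a\in\mathcal A^*(s)$. Under (B1) or (B2), if $p\to\infty$, then $N(s,a)/L\to c_s/\Delta(s,a)^2$ in probability for $a\notin\mathcal A^*(s)$.*

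**Theorem 2 (Failure Probability).** *For large $n$ and every $p\in[1,\infty]$, the probability that $I_n$ is not optimal is at most $e^{-L}$ under (B1). Under (B2) it is at most $\exp(-n^\zeta)$ for some $\zeta=\zeta(\eta,D)>0$. Under (B3) it tends to zero.*

The two errors of Section 4.1 accumulate over the tree with the coefficients

$$A_-=\sum_{s\in\mathcal S^*}\gamma^{d(s)}\sum_{a\notin\mathcal A^*(s)}\frac{c_sV^*(s)}{\Delta(s,a)^2},\qquad A_+=\sum_{s\in\mathcal S^*}\gamma^{d(s)}\frac{(k(s)-1)\,v(s)}{2V^*(s)}.$$

We also define the noise collected on the optimal edges, which has mean zero:

$$Y(s_0)=\sum_{s\in\mathcal S^*}\gamma^{d(s)}\sum_{a\in\mathcal A^*(s)}S_{N(s,a)}(s,a).$$

**Theorem 3 (Bias).** *Let $q=\min\{p,\sqrt n\}$. Let $\kappa=1$ if some node of $\mathcal S^*$ has several optimal actions, and $\kappa=0$ otherwise.*

*(a) Under (B1) or (B2), for large $n$ and every $p\in[1,\infty]$,*

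$$|\mathrm{Bias}_n|=O\Big(\frac L{qn}+\frac{\kappa q}n\Big).$$

*(b) Under (B1) or (B2), if $p\to\infty$ and $p=o(\sqrt n)$, then*

$$\mathrm{Bias}_n=-A_-\frac L{pn}+A_+\frac pn+o\Big(\frac L{pn}+\frac pn\Big).$$

*(c) Under (B3), $\overline X_n(p)-V^*(s_0)=Y(s_0)/n+O_P\big(L/(qn)+\kappa q/n\big)$.*

**Proof (Sketch).** We multiply the error of each estimate by its visit count. These scaled errors add exactly across random transitions. Across a backup they add up to a remainder, which Lemma 1 controls. The scaled error at the root is therefore $Y(s_0)$ plus one remainder for each node of $\mathcal S^*$, and only the remainders contribute to the bias.

**Corollary 1.** *With $p=\sqrt L$, the following bounds hold for large $n$, with or without ties.*

| Bonus | Bias | Failure probability |
|---|---|---|
| (B1), $L=2\log n$ | $O(\sqrt{\log n}/n)$ | $\le n^{-2}$ |
| (B2), $\eta=1/2$ | $O(n^{-3/4})$ | $\le\exp(-n^\zeta)$ |
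| (B1), $L=n/\log^2n$ | $O\big(1/(\sqrt n\log n)\big)$ | $\le\exp(-n/\log^2n)$ |

To state the limit law, attach independent centered Gaussians $G(s,a)$, of variance $\sigma^2(s,a)k(s)/\rho(s)$, to the optimal edges of $\mathcal S^*$. Set $\Xi_\beta=0$ at the leaves and

$$\Xi_\beta(s,a)=G(s,a)+\gamma\sum_{s'}P(s'|s,a)\,\Xi_\beta(s'),$$

$$\Xi_\beta(s)=\frac{V^*(s)}\beta\log\Big(\frac1{k(s)}\sum_{a\in\mathcal A^*(s)}e^{\beta\,\Xi_\beta(s,a)/V^*(s)}\Big).$$

The last expression is read as the average for $\beta=0$ and as the maximum for $\beta=\infty$.

**Theorem 4 (Fluctuations).** *Suppose that $L/p=o(\sqrt n)$ and $p/\sqrt n\to\beta\in[0,\infty]$. For each bonus, $\sqrt n\,(\overline X_n(p)-V^*(s_0))$ converges in distribution to $\Xi_\beta(s_0)$. Under (B1) or (B2), the means converge too. For $\beta=0$, and in particular for $p=\sqrt L$, the limit is $\mathcal N(0,v(s_0))$.*

**Remarks.** For fixed finite $p$, Theorem 3(a) with (B1) and $L=2\log n$ already replaces $(\log n/n)^{1/p}$ by $\log n/n$. When optimal actions are unique, as assumed by Dam et al. (2024), any $p\ge\sqrt n$ gives $O(L/n^{3/2})$. This is $O(1/n)$ for their bonus and $O(\log n/n^{3/2})$ for the logarithmic one.

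The budget need not be known under (B2). Using the exponent $N(s)^{\eta/2}$ at node $s$ still gives bias $O(n^{-1+\eta/2})$. Indeed, Lemmas 2 and 3 below only use that the backup lies between the average and the maximum. The rest of the proof of (a) concerns nodes with $\Theta(n)$ visits, where this exponent is $\Theta(\sqrt L)$.

## 5 Optimality of the Power Mean Backup

We now ask whether another exponent, another mean, or another tree policy could do better. The proofs are in Appendix B.

### 5.1 Choice of the Exponent

**Theorem 5.** *Consider (B1) or (B2) on a tree with $\gamma>0$, $A_->0$ and $A_+>0$. Then*

$$\mathrm{Bias}_n=\begin{cases}-\Theta\big(L/(pn)\big)&\text{if }p/\sqrt L\to0,\\[2pt] \big(A_+\lambda-A_-/\lambda+o(1)\big)\sqrt L/n&\text{if }p/\sqrt L\to\lambda\in(0,\infty),\\[2pt] +\Theta\big(\min\{p,\sqrt n\}/n\big)&\text{if }p/\sqrt L\to\infty,\end{cases}$$

*with constants depending on the tree.*

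On each such tree, $p=\sqrt L$ is better by an unbounded factor than the average, the maximum, and every fixed exponent.

### 5.2 Choice of the Mean

The power mean is the case $\varphi(x)=x^p$ of the generalized mean $\varphi^{-1}\big(\sum_a\frac{N(s,a)}{N(s)}\varphi(Q(s,a))\big)$. Let $\mathcal T$ consist of the following trees of depth one, for $x\in[1/4,3/4]$:

- two actions with deterministic payoffs $x$ and $0$;
- two actions that each pay $x\pm1/4$ with equal probability.

By Theorem 3(a), the power mean with $p=\sqrt L$ has bias $O(\sqrt L/n)$ uniformly on $\mathcal T$.

**Theorem 6.** *Under (B1) or (B2) there is $c>0$ with the following property. For large $n$, every continuous, strictly increasing, convex $\varphi:[0,1]\to\mathbb R$, even one depending on $n$, gives*

$$\sup_{\mathcal T}|\mathrm{Bias}_n|\ge c\,\frac{\sqrt L}{n}.$$

### 5.3 Choice of the Tree Policy

No tree policy allows a fixed finite exponent to match the (B1) rows of Corollary 1. The argument is the usual change of measure (Lai and Robbins, 1985; Bubeck et al., 2011).

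**Proposition 1.** *Consider two trees of depth one in which the first action pays $1/2$. The second action pays $0$ in $T_0$ and is Bernoulli$(3/4)$ in $T_1$. Suppose that a tree policy and a recommendation rule fail with probability at most $e^{-L}$ on both trees, where $L\ge1$. Then the backup (1) has $\mathrm{Bias}_n\le-(L-1)/(3pn)$ on $T_0$.*

## 6 Illustrative Example

Take three Bernoulli actions with means $1/2$, $1/2$ and $1/4$, and the bonus $N(s)^{1/4}/N(s,a)^{1/2}$. Then $A_-=8$ and $A_+=1/4$. Every fixed finite exponent has bias $-\Theta(n^{-1/2})$ by Theorem 5. The maximum has bias $(1+o(1))/\sqrt{2\pi n}$ by Theorem 4. In contrast, $p=\lambda n^{1/4}$ gives

$$\mathrm{Bias}_n=\Big(\frac\lambda4-\frac8\lambda+o(1)\Big)n^{-3/4},$$

and the two leading errors cancel at $\lambda=\sqrt{32}$.

## 7 Conclusion

We first separated the bias of Power-UCT into an exploration term and a term caused by ties. Balancing them gave the rate $\sqrt{\log n}/n$ with a logarithmic bonus and $n^{-3/4}$ with the standard polynomial bonus. Second, we showed that the resulting estimate has a centered Gaussian limit. Finally, we proved that the order of the exponent is forced and that other convex generalized means cannot improve the rate. Our bias bounds are not uniform as nonzero gaps shrink, and we claim no bound in expectation for the original bonus.

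## Appendix A. Power-UCT with a Growing Exponent

After proving Lemma 1, we show that the bonus dominates the estimation errors (Lemmas 2 and 3). We then describe the frequently visited nodes (Lemma 4) and deduce Theorems 1 to 4.

**Proof of Lemma 1.** Inequality (3) follows from the mean value theorem. Suppose $p\delta\le1/2$ and put $y_i=x_i/\bar x-1$. For $|y|\le\delta$ we have $|(p-2)\log(1+y)|\le2p\delta$. Taylor's formula and $\sum_iw_iy_i=0$ give $\sum_iw_i(1+y_i)^p=1+z$, where

$$0\le z=\big(1+O(p\delta)\big)\frac{p(p-1)}2\sum_iw_iy_i^2=O(p^2\delta^2).$$

Since $(1+z)^{1/p}-1$ lies between $z/(p(1+z))$ and $z/p$, this proves (2), and with it the first claim in this case. If $p\delta>1/2$, then $0\le M_p-\bar x\le\delta\le2p\delta^2$. ∎

Statistics are always read between simulations. At a fixed node we abbreviate to $N,N_a,Q_a,Q_a^*,\Delta_a,V^*$ and $g$. Define

$$Z(s)=N(s)\big(V(s)-V^*(s)\big),\qquad Z(s,a)=N(s,a)\big(Q(s,a)-Q^*(s,a)\big),$$

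with value zero when the count is zero. By (1),

$$Z(s,a)=S_{N(s,a)}(s,a)+\gamma\sum_{s'}Z(s').\tag{4}$$

We say that the bonus *dominates at $s$ from* an integer $N_0\ge1$ if $g(N_0)>0$ and, whenever $N\ge N_0$, every tried action satisfies

$$|Q_a-Q^*_a|\le\frac13\sqrt{g\big(N/(2K)\big)/N_a}.\tag{5}$$

**Lemma 2.** *Suppose that the bonus dominates at $s$ from $N_0$, and put $\omega=\sqrt{Kg(N)/N}$.*

*(a) At all times, $N_a\le N_0+2g(N)/\Delta_a^2$ for suboptimal $a$.*

*(b) If $N\ge2KN_0$, then $N_a\ge N/(8K)$ for optimal $a$, and every action satisfies*

$$\sqrt{g\big(N/(2K)\big)/N_a}\le\tfrac32\Delta_a+3\omega,\qquad Q_a\le V^*-\Delta_a/2+\omega.$$

**Proof.** The function $g$ is nondecreasing. So from count $N_0$ on, the index of a tried action exceeds $Q_a^*$ by between $2/3$ and $4/3$ of its bonus. Also, an action is repeated only after all actions have been tried.

(a) If $N_a>N_0$, the last play of $a$ occurred at a node count of at least $N_0$, when an optimal action had index at least $V^*$. Thus $\Delta_a\le\frac43\sqrt{g(N)/(N_a-1)}$, which gives the claim.

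(b) Let $b$ be the most played action. Then $N_b-1\ge N/(2K)\ge N_0$, so its last play occurred at a node count $N'\in[N/(2K),N]$. Comparing indices at that moment, and using that counts only increase, we get for every $a$

$$\tfrac23\sqrt{g(N')/N_a}\le\Delta_a+\tfrac43\sqrt{2Kg(N')/N}.$$

For $\Delta_a=0$ this gives $N_a\ge N/(8K)$. In general it gives the first displayed inequality of (b), and the second follows from (5). ∎

Let $\mathcal E(\ell)$ be the event that the following hold for every edge and every $m\le n$:

- $|S_m(s,a)|\le\sqrt{\ell m}$;
- the number of occurrences of each child $s'$ in the first $m$ draws is within $\sqrt{\ell m}$ of $mP(s'|s,a)$.

Hoeffding's inequality gives $\Pr(\mathcal E(\ell)^c)=O(ne^{-2\ell})$. Put $\psi(m)=\log\log(m+16)\ge1$.

**Lemma 3.** *(a) Under (B1), on $\mathcal E(L)$, the bonus dominates at every node from $N_0=1$.*

*(b) Under (B2) or (B3), suppose that $|S_m|\le\Gamma\sqrt{m\psi(m)}$ for all edges and $m\le n$, where $\Gamma\ge1$. Then there is $\Gamma_1$, depending on $\Gamma$ but not on $n$ or $p$, such that the bonus dominates at every node from some $N_0\le\Gamma_1$. Moreover, every node or edge with count $m\ge1$ has*

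$$|Z|\le O(g(m))+\Gamma_1\sqrt{m\psi(m)}.\tag{6}$$

*Under (B2), $\Gamma_1=O(\Gamma^j)$ for some $j=j(\eta,D)\ge1$.*

**Proof.** Both parts use induction from the leaves, where $Z=0$.

(a) At depth $D-1$, inequality (5) reads $|S_m|\le\sqrt{Lm}$ and holds on $\mathcal E(L)$. Suppose that the bonus dominates at $s$ from $1$, and note that $g\ge9L\ge9$.

Lemma 2(b) gives $V(s)-V^*\le\omega$ when $N\ge2K$. The same holds when $N<2K$, because then $\omega\ge1$. In the other direction, Lemma 2(a) gives $N_a\Delta_a^2\le1+2g\le25g/9$, so $V^*-Q_a\le2\sqrt{g/N_a}$. The power mean is at least the average, so

$$-Z(s)\le2\sum_a\sqrt{gN_a}\le2\sqrt{KgN}.$$

Hence $|Z(s)|\le2\sqrt{KgN}$. By (4) and Cauchy–Schwarz, an edge one level higher with count $m$ satisfies

$$|Z|\le\sqrt{Lm}+2\sqrt{KBgm}\le\tfrac13\sqrt{49KBg\,m}.$$

This is (5) at that level.

(b) Suppose that (6) holds at the children of $s$. By (4), it holds at the edges of $s$ with $\Gamma'=\Gamma+B\Gamma_1$ in place of $\Gamma_1$. Therefore

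$$Z(s,a)^2/N_a\le O\Big(\max_{1\le m\le N}g(m)^2/m\Big)+2\Gamma'^2\psi(N).$$

The maximum is bounded under (B3), and is $O(N^{\max\{2\eta-1,0\}})$ under (B2). Both terms are thus $o(g(N/(2K)))$, and the bonus dominates from some $N_0$. Under (B2) we can take $N_0=O(\Gamma'^{4/\eta})$, since $\psi(N)=O(N^{\eta/2})$. Enlarge $N_0$ by a constant so that $\omega\le\Delta_a/2$ for all suboptimal $a$ and all $N\ge N_0$.

If $N\ge2KN_0$, Lemma 2(b) gives $Q_a\le V^*$ for suboptimal $a$. Bounding the backup by the maximum then gives $Z(s)\le8K\max_a|Z(s,a)|$. Bounding it by the average and using Lemma 2(a) gives

$$Z(s)\ge\sum_a\big(Z(s,a)-N_a\Delta_a\big)\ge-K\max_a|Z(s,a)|-KN_0-O(g(N)).$$

If $N<2KN_0$, then $|Z(s)|\le2KN_0$. So (6) holds at $s$ with $\Gamma_1$ replaced by $O(\Gamma'+N_0)$. ∎

We now fix a good event $\mathcal G$ for each bonus.

- Under (B1), $\mathcal G=\mathcal E(L)$.
- Under (B2), $\mathcal G=\mathcal E(n^\zeta)$ with $\zeta=\eta/(2j)$. Lemma 3(b) applies with $\Gamma=n^{\zeta/2}$ and $\Gamma_1=O(n^{\eta/4})$.
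- Under (B3), $\mathcal G$ is the intersection of $\mathcal E(2\log n)$ with the hypothesis of Lemma 3(b), for a fixed $\Gamma$.

In all cases, $\ell=o(n)$, and on $\mathcal G$ the bonus dominates from some $N_0=o(L)$. Under (B1) and (B2), $\Pr(\mathcal G^c)=O(n^{-3})$. Under (B3), the law of the iterated logarithm makes $\limsup_n\Pr(\mathcal G^c)$ arbitrarily small as $\Gamma$ grows. It therefore suffices to prove statements in probability on $\mathcal G$.

Set

$$W=\frac1{\sqrt n}\max_{(s,a)}\max_{m\le n}|S_m(s,a)|,\qquad\varepsilon=\frac W{\sqrt n}+\frac L{pn}.$$

By Hoeffding's maximal inequality, every moment of $W$ is bounded uniformly in $n$. On $\mathcal G$ we have $\varepsilon\le\sqrt{\ell/n}+L/n\to0$.

At $s\in\mathcal S^*$, let $N_*=\sum_{a\in\mathcal A^*(s)}N_a$. Let $\bar Q$ and $M$ be the average and the power mean of the estimates of the optimal actions, with weights $N_a/N_*$. For finite $p$ and $M>0$, rearranging (1) gives

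$$V(s)=M(1-\vartheta)^{1/p},\qquad\vartheta=\sum_{a\notin\mathcal A^*(s)}\frac{N_a}N\big(1-(Q_a/M)^p\big).\tag{7}$$

**Lemma 4.** *Fix $x>0$. For large $n$, on $\mathcal G$, the following hold at every $s\in\mathcal S^*$ whenever $N(s)\ge xn$, with constants that may depend on $x$.*

*(a) The optimal actions and their children have counts $\Theta(n)$.*

*(b) Each suboptimal action has $N_a=\Theta(L)$ and $Q_a\le V^*-\Delta_a/3$.*

*(c) $V(s)$ and the estimates of the optimal actions are within $O(\varepsilon)$ of $V^*$. Also $0\le M-V(s)=O(L/(pn))$.*

*In particular, every node of $\mathcal S^*$ has $\Theta(n)$ visits at the end of the run.*

**Proof.** Here $g(N)$ and $g(N/(2K))$ are $\Theta(L)$, and $\omega\to0$. So (a) and (b) follow from Lemma 2 and the transition counts in $\mathcal E(\ell)$. Applying (a) repeatedly from the root gives the last statement.

We prove (c), for all $x$, by induction from the leaves. By (a), the induction hypothesis applies to the internal children of an optimal action $a$, so (4) gives $|Q_a-V^*|=O(\varepsilon)$. Hence $|M-V^*|=O(\varepsilon)$, and by (b), $M$ exceeds every suboptimal estimate. For $p=\infty$ this gives $V(s)=M$. For finite $p$ it gives $0\le\vartheta=O(L/n)$, and (3) and (7) finish the proof. ∎

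**Proof of Theorem 1.** We work on $\mathcal G$. Let $a$ and $b$ be optimal at $s$. The last play of $b$ occurred at a node count $N'=\Theta(n)$. Comparing indices at that moment and applying Lemma 4(c) gives

$$\sqrt{g(N')/N_a}\le\sqrt{g(N')/(N_b-1)}+O(\varepsilon).$$

The first term on the right is $\Theta(\sqrt{L/n})$, and $\varepsilon\sqrt{n/L}\le W/\sqrt L+\sqrt{L/n}\to0$ in probability. Exchanging $a$ and $b$ shows that $N_a/N_b\to1$. Suboptimal counts are $o(n)$ and transition frequencies converge, so induction from the root proves the first claim.

Now let $a$ be suboptimal and $p\to\infty$. We first show that, for fixed $y>0$,

$$Q_a-Q_a^*\to0\ \text{ in probability, uniformly over the times when }N_a\ge yL.\tag{8}$$

Under (B2) this follows from (6). Under (B1), every internal node $u$ below $(s,a)$ has $N(u)=O(L)$ throughout the run. Suppose $N(u)\ge2K$, and compare indices at the last play of its most played action. Since estimates lie in $[0,1]$ and $g_u\ge L$, every action $a'$ satisfies

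$$N(u,a')^{-1/2}\le L^{-1/2}+\big(2K/N(u)\big)^{1/2}=O\big(N(u)^{-1/2}\big).$$

Thus all weights at $u$ are at least some $c>0$, and

$$c^{1/p}\max_{a'}Q(u,a')\le V(u)\le\max_{a'}Q(u,a').$$

By this bound on the weights and the strong law for the transitions, all counts below $(s,a)$ tend to infinity, uniformly over the times in (8). The strong law also gives $\sup_{m\ge m_0}|S_m|/m\to0$ as $m_0\to\infty$. Since $c^{1/p}\to1$, induction from the leaves with (4) proves (8).

At the last play of $a$, it had $\Theta(L)$ plays and its index was at least $V^*$. By (8),

$$\sqrt{g(N)/(N_a-1)}\ge\Delta_a-o_P(1).$$

The last play of any optimal action at $s$ occurred at a node count $N'=N-O(L)$. By Lemma 4, the index played was then $V^*+o(1)$, and $a$ had $\Theta(L)$ plays. By (8),

$$\sqrt{g(N')/N_a}\le\Delta_a+o_P(1).$$

Both $g(N)/L$ and $g(N')/L$ tend to $c_s$ in probability, which proves the second claim. ∎

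**Proof of Theorem 2.** On $\mathcal G$, Lemma 4(b) and (c) at the root show that $I_n$ is optimal for large $n$. Under (B1), $\Pr(\mathcal G^c)=O(ne^{-2L})$, which is at most $e^{-L}$ for large $n$ because $L\ge2\log n$. The same computation applies under (B2), with $n^\zeta$ in place of $L$. Under (B3), let $\Gamma$ grow. ∎

**Proof of Theorem 3.** For $s\in\mathcal S^*$ and optimal $a$, define

$$Y(s,a)=S_{N(s,a)}(s,a)+\gamma\sum_{s'}Y(s'),\qquad Y(s)=\sum_{a\in\mathcal A^*(s)}Y(s,a),$$

with $Y=0$ at the leaves. This agrees with the definition of $Y(s_0)$ in Section 4.3. Put $R(s)=Z(s)-\sum_{a\in\mathcal A^*(s)}Z(s,a)$, so that $|R(s)|\le2n$ always. Unrolling (4) gives the exact identity

$$n\big(\overline X_n(p)-V^*(s_0)\big)=Y(s_0)+\sum_{s\in\mathcal S^*}\gamma^{d(s)}R(s).\tag{9}$$

List the $nD$ uses of edges in chronological order. The edge used at each step is determined by the past, and its noise is fresh. Hence the variables $S_{N(s,a)}(s,a)$ are centered and pairwise uncorrelated, with variances $\sigma^2(s,a)\,\mathbb E N(s,a)$. In particular $\mathbb EY(s_0)=0$.

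On $\mathcal G$, split $R(s)=R_1+R_2+R_3$, where

$$R_1=N\big(V(s)-M\big),\qquad R_2=N(M-\bar Q),\qquad R_3=(N-N_*)(\bar Q-V^*).$$

Lemma 1 applies with $\delta=O(\varepsilon)$ and gives $0\le R_2=O(n\min\{\varepsilon,p\varepsilon^2\})$. We bound $\varepsilon$ by twice the larger of its two terms, and use Lemma 4 for $R_1$ and $R_3$. This yields

$$0\le-R_1=O\Big(\frac Lp\Big),\qquad R_2=O\Big(q(1+W^2)+\frac{L^2}{pn}\Big),\qquad|R_3|=O\Big(\frac{LW}{\sqrt n}+\frac{L^2}{pn}\Big).\tag{10}$$

Also $R_2=0$ when $k(s)=1$. Thus, on $\mathcal G$,

$$|R(s)|=O\big((1+W^2)(L/q+\kappa q)\big).\tag{11}$$

With (9), this proves (c). Under (B1) or (B2), the event $\mathcal G^c$ contributes $O(n^{-2})$ to $\mathbb E|R(s)|$, while $L/q\ge n^{-1/2}$. Taking expectations in (9) proves (a).

For (b), put $b_n=L/p+p$. We evaluate the three terms up to $o(b_n)$.

*The term $R_3$.* By (10), $\mathbb E[|R_3|\mathbf 1_{\mathcal G}]=o(b_n)$, since $p=o(\sqrt n)$ and $L=o(n)$.

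*The term $R_1$.* By Lemma 4, $(Q_a/M)^p\to0$ for suboptimal $a$. So (3), (7) and Theorem 1 give

$$\frac pLR_1\mathbf 1_{\mathcal G}\to-c_sV^*\sum_{a\notin\mathcal A^*(s)}\Delta_a^{-2}\quad\text{in probability}.$$

The left side is bounded, so its mean converges too.

*The term $R_2$.* With sums over $\mathcal A^*(s)$, let

$$H=\sum_aN_a(Q_a-\bar Q)^2=\sum_a\frac{Z(s,a)^2}{N_a}-\frac{\big(\sum_aZ(s,a)\big)^2}{N_*}.$$

We have $p\varepsilon\to0$ in probability and $pH=O(pn\varepsilon^2)=O_P(b_n)$. So (2) gives $R_2=pH/(2V^*)+o_P(b_n)$.

Unrolling (4) below $s$ and using (11) gives $Z(s,a)-Y(s,a)=O_P(b_n)$, while $Y(s,a)=O(W\sqrt n)$. Replacing $Z$ by $Y$ therefore changes $pH$ by

$$O_P\big(pb_n/\sqrt n+pb_n^2/n\big)=o_P(b_n),$$

where we used $pb_n=L+p^2=o(n)$. Replacing the counts by their limits from Theorem 1 then gives

$$R_2\mathbf 1_{\mathcal G}-\frac{p\widetilde H}{2V^*}=o_P(b_n),\qquad\widetilde H=\frac{k(s)\sum_aY(s,a)^2-Y(s)^2}{n\rho(s)}.$$

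This difference is also $O((1+W^2)b_n)$, so by uniform integrability its mean is $o(b_n)$.

The variables $Y(s,a)$ are uncorrelated, so $\mathbb E\widetilde H=(k(s)-1)\,\mathbb EY(s)^2/(n\rho(s))$. By Theorem 1 and bounded convergence,

$$\frac{\mathbb EY(s)^2}{n\rho(s)}\to\sum_u\gamma^{2(d(u)-d(s))}\frac{\rho(u)}{\rho(s)k(u)}\sum_{a\in\mathcal A^*(u)}\sigma^2(u,a),$$

where $u$ ranges over the nodes of $\mathcal S^*$ in the subtree of $s$. This limit equals $v(s)$. Indeed, along optimal actions the return minus $V^*(s)$ telescopes into the discounted sum of the edge noises, which are martingale differences. Hence

$$\mathbb E[R_2\mathbf 1_{\mathcal G}]=p\,\frac{(k(s)-1)v(s)}{2V^*}+o(b_n).$$

Substituting the three terms into (9) proves (b). ∎

**Proof of Theorem 4.** By Theorem 1 and Kolmogorov's maximal inequality, on each optimal edge $S_{N(s,a)}$ differs by $o_P(\sqrt n)$ from $S_m$ with $m=\lfloor n\rho(s)/k(s)\rfloor$. The edges are independent, so the variables $\sqrt n\,S_{N(s,a)}/N(s,a)$ converge jointly to the $G(s,a)$.

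We pass this convergence up the tree. At an edge, we divide (4) by $N(s,a)$. At a node, Lemma 4(c) gives $\sqrt n\,(V(s)-M)\to0$, and the weights $w_a$ of $M$ tend to $1/k(s)$. Write $Q_a=V^*+x_a/\sqrt n$. Uniformly for bounded $x_a$ and weights bounded below, $\sqrt n\,(M-V^*)$ tends to:

- $\sum_aw_ax_a$ if $\beta=0$, by Lemma 1;
- $\frac{V^*}\beta\log\sum_aw_ae^{\beta x_a/V^*}$ if $0<\beta<\infty$, because $(Q_a/V^*)^p\to e^{\beta x_a/V^*}$;
- $\max_ax_a$ if $\beta=\infty$, because $(\min_aw_a)^{1/p}\max_aQ_a\le M\le\max_aQ_a$.

This proves convergence in distribution. For $\beta=0$ the limit is linear in the Gaussians, and the formula for $v$ in the previous proof shows that its variance is $v(s_0)$.

Finally, $\sqrt n\,|\overline X_n(p)-V^*(s_0)|=O(1+W)$ on $\mathcal G$. Under (B1) or (B2) we also have $\sqrt n\Pr(\mathcal G^c)\to0$, so the means converge. ∎

## Appendix B. Optimality of the Power Mean Backup

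**Proof of Theorem 5.** The middle case is Theorem 3(b).

Let $p=o(\sqrt L)$. By (10), $R_2$ and $R_3$ contribute $o(L/p)$ in expectation, and $R_1\le0$ at every node. Since $A_->0$, some node of $\mathcal S^*$ has a suboptimal action $a$. There, Lemma 4 gives $N_a=\Theta(L)$ and $1-(Q_a/M)^p\ge1-Q_a/M\ge c>0$. So $R_1=-\Theta(L/p)$ on $\mathcal G$ by (3) and (7). As $\gamma>0$, identity (9) gives the first case.

Let $p/\sqrt L\to\infty$. It suffices to treat subsequences along which $p/\sqrt n\to\beta$. If $\beta=0$, Theorem 3(b) applies. If $\beta>0$, Theorem 4 gives $\sqrt n\,\mathrm{Bias}_n\to\mathbb E\,\Xi_\beta(s_0)$, and we must show that this limit is positive.

By Jensen's inequality and induction, $\Xi_\beta\ge\Xi_0$ at all nodes and edges, and $\Xi_0$ is centered. Since $A_+>0$, some $s\in\mathcal S^*$ has $k(s)\ge2$ and $v(s)>0$. One of its variables $\Xi_0(s,a)$ is a nondegenerate Gaussian, so $\Xi_\beta(s,a)$ is unbounded above and is not constant. It is independent of $\Xi_\beta(s,b)$ for another optimal action $b$, so the two differ with positive probability. Jensen's inequality is strict on that event, which gives $\mathbb E\,\Xi_\beta(s)>0$. Positivity passes to the root because $\gamma>0$. ∎

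**Proof of Theorem 6.** In a tree of depth one, the actions played do not depend on the backup. Normalize $\varphi(0)=0$, and let $\varphi'$ be the right derivative, which is positive and nondecreasing on $(0,1)$. Let $b=\sup_{\mathcal T}|\mathrm{Bias}_n|$.

*The deterministic trees force $\varphi'$ to grow.* By Lemma 4(b), the action paying $0$ has weight at least $u=c_0L/n$, uniformly in $x$. The backed-up value $m$ satisfies $\varphi(m)\le(1-u)\varphi(x)$ and $m\ge x-b$. In particular $b>0$, and by convexity $u\varphi(x)\le b\,\varphi'(x)$.

Put $h=b/u$. If $h\ge1/48$, then $b\ge c_0L/(48n)$ and we are done. Otherwise, for $x\in[1/4,3/4]$,

$$\varphi'(x)\ge\varphi(x)/h\ge2\varphi'(x-2h).\tag{12}$$

*This growth creates bias on the tied trees.* Couple these trees by using the same signs for all $x$. Changing $x$ then shifts both estimates and leaves the weights unchanged. Let $y$ be the weighted average of the two estimates, $t$ their distance, and $m=y+J$ the backed-up value. Then $J\ge0$ by convexity, and $\mathbb Ey=x$ because $\mathbb EY(s_0)=0$. So $\mathbb EJ\le b$ for every $x$.

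By Theorem 1 and the Gaussian limit of the edge noises, there is $c_1>0$ such that the following hold with probability at least $1/2$ for large $n$:

- both weights lie in $[1/3,2/3]$;
- $c_1n^{-1/2}\le t\le1/24$;
- $|y-x|\le1/24$.

This event does not depend on $x$, and we work on it.

Let $w_+$ and $w_-$ be the weights of the larger and the smaller estimate, which are $y+w_-t$ and $y-w_+t$. Let $\lambda_+$ and $\lambda_-$ be the average slopes of $\varphi$ on $[m,y+w_-t]$ and $[y-w_+t,m]$. The definition of $m$ gives

$$w_+(w_-t-J)\lambda_+=w_-(w_+t+J)\lambda_-,$$

and therefore $J\ge\frac29\,t\,(1-\lambda_-/\lambda_+)$.

Put $\tau=t/6$. The interval $[y-w_+t,m]$ has length at most $t$, and $\varphi'\le\lambda_+$ on it. It contains $[y-2\tau,y-\tau]$, where $\varphi'\le\varphi'(y-\tau)$. Thus $\lambda_+-\lambda_-\ge\frac16(\lambda_+-\varphi'(y-\tau))$. Since $\lambda_+\ge\varphi'(y)$, we obtain

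$$J\ge\frac t{27}f(y),\qquad f(y)=1-\frac{\varphi'(y-\tau)}{\varphi'(y)}\in[0,1].$$

Let $j=\lceil2h/\tau\rceil$, so that $j\tau\le1/12$. For $y\in[1/2,2/3]$, inequality (12) gives

$$\sum_{i=0}^{j-1}f(y-i\tau)\ge1-\prod_{i=0}^{j-1}\big(1-f(y-i\tau)\big)=1-\frac{\varphi'(y-j\tau)}{\varphi'(y)}\ge\frac12.$$

Integrating over these $y$ gives $\int_{1/3}^{2/3}f\ge1/(12j)$. As $x$ ranges over $[1/4,3/4]$, the point $y$ covers $[1/3,2/3]$, so $\int_{1/4}^{3/4}J\,dx\ge t/(324j)$. Taking expectations and using $1/j\ge\frac12\min\{1,\tau/(2h)\}$, we get for some $c_2>0$

$$b\ge c_2\min\Big\{\frac1{\sqrt n},\frac1{nh}\Big\}=c_2\min\Big\{\frac1{\sqrt n},\frac{c_0L}{n^2b}\Big\}.$$

Since $L\le n$, either alternative gives $b\ge c\sqrt L/n$. ∎

**Proof of Proposition 1.** Let $N_2$ count the plays of the second action, and let $E$ be the event that the first action is recommended. A run on $T_0$ has likelihood ratio $4^{-N_2}$ under $T_1$. By Jensen's inequality,

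$$e^{-L}\ge\Pr\nolimits_{T_1}(E)\ge\mathbb E_{T_0}\big[4^{-N_2}\mathbf 1_E\big]\ge4^{-\mathbb E_{T_0}N_2}-e^{-L}.$$

Hence $\mathbb E_{T_0}N_2\ge(L-\log2)/\log4$. On $T_0$ we have

$$\overline X_n(p)=\tfrac12(1-N_2/n)^{1/p}\le\tfrac12-\frac{N_2}{2pn}.$$

Taking expectations and using $2\log4<3$ proves the claim. ∎
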